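\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\floatname{algorithm}{Listing}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}

\begin{document}

\title{Short proof of the Huffman lower bound for connecting trees with prescribed vertex degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goubko and Kuznetsov bounded from below the cost of a connecting tree with given vertex
degrees. Their bound applies when the flow matrix is dominated, in the semidefinite order,
by a diagonal matrix plus $\mu\mu^\top$, where the weights $\mu$ are non-negative and, on
internal vertices, monotone in degrees. Its proof depends on the optimality of generalized
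Huffman trees for the weighted Wiener index, which was established by a long series of tree
transformations. We give a short self-contained proof of the bound, Huffman optimality
included. A single induction compares an arbitrary tree with a Huffman tree, and neither
tree is ever modified. The proof also writes the gap between the cost and the bound as an
explicit sum of non-negative terms.

\medskip\noindent
\emph{Keywords:} optimal communication network, weighted Wiener index, Huffman tree,
sibling property, weak majorization.

\noindent
Math Subject Classification: 05C05, 05C07, 05C12, 05C35, 05C50, 90C35
\end{abstract}

\section{Introduction}

Suppose that terminals $V=\{1,\dots,n\}$ are to be linked by a tree in which terminal $i$
has degree $d_i\ge1$, where $\sum_i d_i=2(n-1)$. Write $\mathcal T(d)$ for the set of such
trees, $d_T(i,j)$ for the number of edges between $i$ and $j$ in a tree $T$, and $D(T)$ for
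the matrix of these distances. Traffic between terminals is given by a symmetric
\emph{flow matrix} $A=(a_{ij})$. The \emph{optimal connecting tree} problem asks for a tree
$T\in\mathcal T(d)$ of the least cost\footnote{This is the normalization in which the bound
is derived in \cite[Section 4]{GK}. The introduction of \cite{GK} sums over unordered pairs
instead; with that convention both the cost and the bound must be halved.}
\begin{equation}\label{eq_cost}
C_A(T):=\sum_{i,j=1}^n a_{ij}d_T(i,j)=\tr D(T)A .
\end{equation}

The problem is NP-hard \cite{VG}. If $A=\mu\mu^\top$ for a vector $\mu\in\mathbb R^n_+$ of
vertex weights, the cost becomes the \emph{weighted Wiener index}
$WI_\mu(T):=\mu^\top D(T)\mu$. Goubko \cite{G} showed that this index is minimized by a
generalized Huffman tree, provided that an internal vertex of larger degree never has
smaller weight. From this, Goubko and Kuznetsov \cite[Theorem 2]{GK} derived a lower bound
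on \eqref{eq_cost} for every such $\mu$ and every $\alpha\in\mathbb R^n$ that make
$\diag(\alpha)+\mu\mu^\top-A$ positive semidefinite.

Their derivation is brief because it quotes two results: the theorem of \cite{G}, which is
the subject of a 25-page article, and the positive semidefiniteness of a shifted distance
matrix. In this article we prove the same bound, under the same assumptions, without quoting
either of them or any other result.

The main step is Lemma \ref{lemma_compare}. In any rooted tree, the $k$ lightest non-trivial
branches are assembled from $k$ internal vertices, some pendent vertices, and \emph{fewer
than $k$} non-trivial branches. The last group is controlled by induction, and the Huffman
algorithm always uses the lightest pieces. Summation by parts then gives Huffman optimality
(Section \ref{sec_wiener}), and the bound follows by writing the shifted distance matrix as
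a sum of rank-one matrices (Section \ref{sec_lb}).

\section{Literature}

\subsection{Wiener index}

For unit weights, Wang \cite{Wang} and Zhang et al.\ \cite{Zhang} proved that the greedy
tree minimizes the Wiener index for a given degree sequence. Goubko \cite{G} (see also
\cite{GM}) carried the majorization method of \cite{Zhang} over to weighted vertices. His
proof uses more than fifteen lemmas. It studies contractions of Huffman trees and the effect
of ties, and it treats separately several ways of exchanging subtrees or vertices.

A simpler approach to the weighted index was proposed by Cai et al.\ \cite{Cai}. As
described in \cite[Section 3]{GK}, their result identifies the optimal trees as greedy trees
under the additional assumption that no pendent vertex outweighs an internal one. The lower
bound makes no such assumption, and without it Huffman trees need not be greedy.

\subsection{Huffman trees and majorization}

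The idea of comparing the sums of the $k$ least branch weights goes back to Glassey and Karp
\cite[Lemma 1]{GlK}. They showed that the algorithm of Huffman \cite{Huf} minimizes all
these sums when internal vertices are weightless and have equally many children; see
\cite{DR} for a recent application. The extension to weighted internal vertices of different
degrees, which is the statement of Lemma \ref{lemma_compare}, is due to Goubko \cite{G} for
positive pendent weights. Our contribution is its direct proof from Lemma
\ref{lemma_sibling}, a version of the easy half of Gallager's sibling property \cite{Gal}.

The other tools are classical, and each is proved where it is used. They are the
decomposition of a tree metric into cuts \cite{DL}, the resulting edge formula for the
weighted Wiener index \cite{KG}, the halving property of a weighted median \cite{Gol}, and
the summation by parts that underlies majorization inequalities \cite{MO}. The cut
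decomposition also replaces the result on distance matrices \cite{BKN} quoted in \cite{GK}.

\section{Weighted Wiener index}\label{sec_wiener}

Fix the degrees $d$ and weights $\mu\in\mathbb R^n_+$, and put $s:=\sum_i\mu_i$. A vertex
$i$ is \emph{pendent} if $d_i=1$ and \emph{internal} otherwise. Let $W$ be the set of
pendent vertices and $q$ the number of internal ones. For $n=2$ the only tree is a single
edge, which counts as the Huffman tree, and Theorem \ref{theorem_huffman} below is trivial.
So in this section $n\ge3$, and hence $q\ge1$.

\begin{definition}
We call $\mu$ \emph{monotone} in $d$ if $\mu_i\le\mu_j$ whenever $1<d_i<d_j$.
\end{definition}

\begin{definition}
Let $T\in\mathcal T(d)$ be rooted at an internal vertex $r$. The \emph{branch} of a vertex
$v$ consists of $v$ and all its descendants. Its total weight is denoted by $f_T(v)$.
\end{definition}

Thus $f_T(w)=\mu_w$ for $w\in W$. An internal vertex $v\ne r$ has $d_v-1$ children, and
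\begin{equation}\label{eq_rec}
f_T(v)=\mu_v+\sum_{u\text{ child of }v}f_T(u).
\end{equation}
The edge from $v$ to its parent lies on the path between $i$ and $j$ precisely when the
branch of $v$ contains one of these two vertices but not the other. Hence
\begin{equation}\label{eq_cut}
d_T(i,j)=\#\{v\ne r:\text{ the branch of $v$ separates $i$ from $j$}\}.
\end{equation}
Multiplying by $\mu_i\mu_j$ and summing over $i$ and $j$, we obtain
\begin{equation}\label{eq_edge}
WI_\mu(T)=2\sum_{v\ne r}f_T(v)\bigl(s-f_T(v)\bigr).
\end{equation}

Listing \ref{lst_huffman} restates the generalized Huffman algorithm of \cite{G,GK}. Any of
its outputs, with ties resolved arbitrarily, is called a \emph{Huffman tree}.

\begin{algorithm}[!ht]
\caption{Generalized Huffman algorithm for weights $\mu$ and degrees $d$}\label{lst_huffman}
\begin{algorithmic}[1]
\State List the internal vertices as $m_1,\dots,m_q$ by ascending weight, and those of equal
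weight by ascending degree
\State $U:=W$; $f(v):=\mu_v$ for all $v\in V$ \Comment{$U$ holds the vacant vertices}
\For{$k=1,\dots,q$}
  \For{$d_{m_k}-1$ rounds if $k<q$, or $d_{m_q}$ rounds if $k=q$,}
    \State Pick $w\in U$ with the least $f(w)$ and delete it from $U$
    \State Make $w$ a child of $m_k$; $f(m_k):=f(m_k)+f(w)$
  \EndFor
  \State Add $m_k$ to $U$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{note}
Before step $k$ we have $|U|=2+\sum_{i\ge k}(d_{m_i}-2)$. So there are always enough vacant
vertices, and the last step takes all that remain. The output is a tree $H\in\mathcal T(d)$,
which we root at $m_q$. Every other vertex $v$ is picked exactly once, and $f(v)=f_H(v)$
from the moment $v$ becomes vacant.
\end{note}

Fix a Huffman tree $H$. For $k<q$ put
$$y_k:=f_H(m_k),\qquad Y_k:=\sum_{i=1}^k y_i,\qquad c_k:=\sum_{i=1}^k(d_{m_i}-1).$$

\begin{lemma}\label{lemma_sibling}
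If $k<q$ and a set $S\subseteq V\setminus\{m_q\}$ has at least $c_k$ elements, then
$$Y_k\le\sum_{i=1}^k\mu_{m_i}+\sum_{v\in S}f_H(v).$$
\end{lemma}

\begin{proof}
The vertex picked next after $w$ either was already vacant when $w$ was picked or is the
parent of $w$. In both cases its branch weighs at least $f_H(w)$. So the vertices of
$V\setminus\{m_q\}$ are picked in non-decreasing order of $f_H$. The first $c_k$ of them are
the children of $m_1,\dots,m_k$. By \eqref{eq_rec}, $Y_k-\sum_{i\le k}\mu_{m_i}$ is
therefore the sum of the $c_k$ least values of $f_H$ on $V\setminus\{m_q\}$. Since
$f_H\ge0$, the claim follows.
\end{proof}

Now root an arbitrary tree $T\in\mathcal T(d)$ at an internal vertex $r$. List the other
internal vertices as $v_1,\dots,v_{q-1}$ by ascending $f_T$, putting deeper vertices first
in case of a tie. In this list a child always precedes its parent. For $k<q$ put
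$$x_k:=f_T(v_k),\qquad X_k:=\sum_{i=1}^k x_i .$$

\begin{lemma}\label{lemma_compare}
If $\mu$ is monotone in $d$, then $X_k\ge Y_k$ for $k=0,\dots,q-1$.
\end{lemma}

\begin{proof}
By monotonicity and line 1 of Listing \ref{lst_huffman}, both weights and degrees are
non-decreasing along $m_1,\dots,m_q$. Hence
\begin{equation}\label{eq_least}
\sum_{i=1}^k\mu_{v_i}\ge\sum_{i=1}^k\mu_{m_i},\qquad \sum_{i=1}^k(d_{v_i}-1)\ge c_k .
\end{equation}

We use strong induction on $k$, starting from $X_0=Y_0=0$. For $k\ge1$, let the children of
$v_1,\dots,v_k$ in $T$ consist of a set $L\subseteq W$ and of $j$ internal vertices. By
\eqref{eq_least}, $|L|+j\ge c_k$. The internal children are among $v_1,\dots,v_{k-1}$, so
$j<k$. Their branch weights add up to at least $X_j$, because the $x_i$ are sorted, and
$X_j\ge Y_j$ by the induction hypothesis. Summing \eqref{eq_rec} over $v_1,\dots,v_k$ gives
\begin{equation}\label{eq_chain}
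X_k\ \ge\ \sum_{i=1}^k\mu_{v_i}+\sum_{w\in L}\mu_w+Y_j
\ \ge\ \sum_{i=1}^k\mu_{m_i}+\sum_{w\in L}\mu_w+Y_j\ \ge\ Y_k ,
\end{equation}
where the last step is Lemma \ref{lemma_sibling} for $S=L\cup\{m_1,\dots,m_j\}$.
\end{proof}

\begin{theorem}[Goubko \cite{G}]\label{theorem_huffman}
If $\mu\in\mathbb R^n_+$ is monotone in $d$, then $WI_\mu(T)\ge WI_\mu(H)$ for every
$T\in\mathcal T(d)$ and every Huffman tree $H$.
\end{theorem}

\begin{proof}
Root $T$ at a vertex $r$ that minimizes $\sum_i\mu_id_T(r,i)$ among the internal vertices.
Moving from $r$ to an internal child $u$ changes this sum by $s-2f_T(u)$, so
$f_T(u)\le s/2$. Every $v_k$ lies in the branch of such a child. Setting $x_q:=s/2$, we thus
have $x_1\le\dots\le x_{q-1}\le x_q$.

Pendent vertices contribute the same terms to \eqref{eq_edge} for $T$ and for $H$.
Therefore
\begin{align}
\tfrac12\bigl(WI_\mu(T)-WI_\mu(H)\bigr)
&=\sum_{i=1}^{q-1}\bigl[x_i(s-x_i)-y_i(s-y_i)\bigr]\notag\\
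&=\sum_{i=1}^{q-1}(x_i-y_i)^2+\sum_{i=1}^{q-1}(s-2x_i)(x_i-y_i)\notag\\
&=\sum_{i=1}^{q-1}(x_i-y_i)^2+2\sum_{k=1}^{q-1}(x_{k+1}-x_k)(X_k-Y_k),\label{eq_abel}
\end{align}
where we substituted $s-2x_i=2\sum_{k=i}^{q-1}(x_{k+1}-x_k)$. By Lemma
\ref{lemma_compare}, every term in \eqref{eq_abel} is non-negative.
\end{proof}

\section{Lower bound for connecting tree cost}\label{sec_lb}

Following \cite{GK}, put $P(T):=\frac{n-1}{2}J-D(T)$, where $J$ is the $n\times n$ matrix of
ones.

\begin{theorem}[Goubko and Kuznetsov \cite{GK}]\label{theorem_lb}
Let $A$ be symmetric, let $\alpha\in\mathbb R^n$, and let $\mu\in\mathbb R^n_+$ be monotone
in $d$. Suppose that $B:=\diag(\alpha)+\mu\mu^\top-A$ is positive semidefinite, and let $H$
be any Huffman tree for $\mu$ and $d$. Then every $T\in\mathcal T(d)$ satisfies
$$C_A(T)\ge LB(\alpha,\mu):=\frac{n-1}{2}\sum_{i,j=1}^n a_{ij}
-\Bigl(\frac{n-1}{2}\sum_{i=1}^n\alpha_i+\mu^\top P(H)\mu\Bigr).$$
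\end{theorem}

\begin{proof}
For each edge $e$ of $T$, let $z_e\in\mathbb R^n$ equal $1$ on one component of $T-e$ and
$-1$ on the other. The product $z_e(i)z_e(j)$ is $-1$ for the $d_T(i,j)$ edges between $i$
and $j$, and it is $1$ for all other edges. Its sum over $e$ is $n-1-2d_T(i,j)$, that is,
$$P(T)=\frac12\sum_e z_ez_e^\top .$$

Substitute $D(T)=\frac{n-1}{2}J-P(T)$ into \eqref{eq_cost} and use
$A=\diag(\alpha)+\mu\mu^\top-B$. Since the diagonal entries of $P(T)$ equal
$\frac{n-1}{2}$, we get
$$C_A(T)=\frac{n-1}{2}\sum_{i,j=1}^n a_{ij}-\frac{n-1}{2}\sum_{i=1}^n\alpha_i
-\mu^\top P(T)\mu+\tr P(T)B .$$
As $P(H)-P(T)=D(T)-D(H)$, this reads
\begin{equation}\label{eq_gap}
C_A(T)-LB(\alpha,\mu)=\frac12\sum_e z_e^\top Bz_e+\bigl(WI_\mu(T)-WI_\mu(H)\bigr).
\end{equation}
The sum over edges is non-negative because $B$ is positive semidefinite, and the difference
in brackets is non-negative by Theorem \ref{theorem_huffman}.
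\end{proof}

\begin{note}
Semidefiniteness was used only through the inequality $z^\top Bz\ge0$ for
$z\in\{-1,1\}^n$, so this weaker assumption is enough.
\end{note}

\begin{note}\label{note_leaf}
Let $n\ge3$. For the edge at a pendent vertex $w$, the vector $z_e$ is, up to sign, the
vector $z^{(w)}$ with $-1$ in position $w$ and $1$ elsewhere. It does not depend on $T$.
Under the assumptions of Theorem \ref{theorem_lb}, identity \eqref{eq_gap} therefore gives
$$C_A(T)\ge LB(\alpha,\mu)+\frac12\sum_{w\in W}\bigl(z^{(w)}\bigr)^\top Bz^{(w)} .$$
\end{note}

\section{Conclusion}

For non-negative weights that are monotone in degrees, the bound of Goubko and Kuznetsov
needs only two features of the Huffman algorithm. It processes internal vertices in
ascending order of weight and degree, and it picks branches in ascending order of weight.
Zero weights and ties require no separate argument.

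Identities \eqref{eq_abel} and \eqref{eq_gap} show exactly what the bound discards: the
residual matrix $B$ evaluated on the cuts of the tree, and the deviation of the branch
weights from those of a Huffman tree. Note \ref{note_leaf} recovers part of the first loss.
We have not tested how much this gains on practical flow matrices.

\appendix

\section{Case of equality in Theorem \ref{theorem_huffman}}

The theorem of \cite{G} also says that, for positive pendent weights, only Huffman trees are
optimal. The lower bound does not need this converse, but it follows from the same formulas.

\begin{proposition}[Goubko \cite{G}]
Let $\mu\in\mathbb R^n_+$ be monotone in $d$ and positive on $W$. Then every minimizer $T$
of $WI_\mu$ over $\mathcal T(d)$ is a Huffman tree.
\end{proposition}

\begin{proof}
Assume $n\ge3$ and root $T$ as in the proof of Theorem \ref{theorem_huffman}. By
\eqref{eq_abel}, $x_k=y_k$ for all $k<q$. So the non-root branch weights of $T$ and of $H$
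form the same multiset of positive numbers. Moreover, \eqref{eq_chain} holds with equality
throughout, whence $\sum_{i\le k}\mu_{v_i}=\sum_{i\le k}\mu_{m_i}$ for all $k<q$.

The branch weights of the children of $v_1,\dots,v_k$ therefore add up to
$Y_k-\sum_{i\le k}\mu_{m_i}$. By the proof of Lemma \ref{lemma_sibling}, this is the sum of
the $c_k$ least numbers in the multiset. There are at least $c_k$ such children. By
positivity there are exactly $c_k$, and they carry the $c_k$ least branch weights.

It follows that each $v_k$ has the weight and the degree of $m_k$, and then $r$ has those of
$m_q$. So line 1 of Listing \ref{lst_huffman} may choose the order $v_1,\dots,v_{q-1},r$.
Suppose that $k<q$ and the first $k-1$ steps have reproduced the children of
$v_1,\dots,v_{k-1}$ in $T$. The children of $v_k$ are then vacant, since each is pendent or
precedes $v_k$, and no other vacant vertex has a lighter branch. Thus step $k$ may pick
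them. The last step attaches the remaining vertices to $r$ and outputs $T$.
\end{proof}

\end{document}
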